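# Exact Limits of Distributed Orientation Estimation in 3-D on Large Square Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well neighboring agents can agree on a reference frame in 3-dimensional space after $r$ rounds of communication. The agents measure exact relative orientations over an $L\times L$ grid graph, with $r\to\infty$ and $L/r\to\infty$. They may use their grid coordinates and randomness. For worst-case orientations, the least expected mean-square angle between the estimated frames of neighbors is
$$\Big(\frac\pi6+\frac1{2\pi}+o(1)\Big)\frac{\ln r}{r^2}.$$
The error is caused by topological defects, whose least expected density is $(\frac13+\frac1{\pi^2}+o(1))/(2r^2)$. An explicit estimator attains both values. The constants come from a sharp inequality for odd functions on the unit quaternions. By comparison, the Gram–Schmidt estimator of Lee and Ahn, run on the infinite grid with unit weights and Gaussian initial values, has error $(1+o(1))\ln t/(4t)$ at time $t$. No translation-invariant linear filter in place of its consensus step brings it asymptotically within a factor 14.4 of the optimum.

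## I. Introduction

Displacement-based formation control needs a common sense of orientation. Agents without one can align their frames by consensus, provided that the initial frames are close enough [2]. Without such a restriction, gradient flows on $\mathrm{SO}(3)$ have stable twisted states [5]. Lee and Ahn [1], extending their planar method [3], avoid these states by running linear consensus on two auxiliary vectors and applying the Gram–Schmidt process. A related QR-based controller appears in [4]. On each fixed rooted graph, the estimates of [1] converge exponentially from almost all initial values.

The rate deteriorates as the network grows, and agents that have heard from disjoint parts of the network cannot agree on a frame. Neighbors, however, may agree much earlier. Their agreement matters because it decides whether the two ends of an edge steer toward the same displacement. We ask how accurate it can be after $r$ rounds, over all estimators, in the usual model of local computation [6].

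The closest result we know is that of Hutchcroft, Rospuskova and Tamuz [7], refined in [8]. They characterize the graphs on which local agreement on a symmetric binary choice can be nearly perfect. On the square grid, their leader strategy leaves a fraction of order $1/r$ of the edges in disagreement. Topological obstructions to local rules are known for colorings [11]. In physics, Kibble [9] argued that causally independent domains must create defects. Their number is commonly estimated by *assuming* the geodesic rule, which joins adjacent domains along shortest paths [10]. We borrow Kibble's picture, and we also use the vortex ball construction of Sandier [12] and Jerrard [13].

The contributions are as follows. First, we prove that the geodesic rule minimizes the probability of a defect between four independent uniformly oriented domains, among all rotation-equivariant rules. The minimum is
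$$\beta:=\frac13+\frac1{\pi^2}=0.4346\ldots$$
Second, we show that every estimator on the square grid contains such a rule, whatever its memory and message size. This gives lower bounds with explicit constants, and we construct an estimator that matches them asymptotically. Third, we compute how far the method of [1] is from the optimum on this graph.

Section II gives preliminaries, and Section III treats the geodesic rule. Lower bounds are proved in Section IV and attained in Section V. Section VI analyzes the Gram–Schmidt estimator, and Section VII concludes.

## II. Preliminaries

Let $S^3$ be the group of unit quaternions with its uniform probability measure. For $q\in S^3$, let $q_0$ be its real part and $R(q)$ its rotation. We call $\pm q$ the *lifts* of $R(q)$. Fix an odd Borel function $h:S^3\to\{\pm1\}$ that equals $\operatorname{sign}q_0$ when $q_0\ne0$.

The distance between $X,Y\in\mathrm{SO}(3)$ is the rotation angle of $X^TY$. The fundamental group of $\mathrm{SO}(3)$ is $\mathbb Z_2$, generated by the rotations $R_z(\varphi)$, $0\le\varphi\le2\pi$, about the third axis. Every noncontractible loop has length at least $2\pi$. Constants $c$ are absolute unless marked otherwise.

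### A. Defects

Let $\mathcal G=(\mathcal V,\mathcal E)$ be the nearest-neighbor graph on $\{1,\dots,L\}^2$. Its unit squares are called *plaquettes*. In the *diagonal coordinates* $(\xi,\zeta)=(i_1+i_2,\,i_1-i_2)$, graph distance is the maximum norm. Let $B_r(i)$ be the ball of radius $r$ about $i$.

Given rotations $X_i$, let $\theta_{ij}$ be the distance between $X_i$ and $X_j$. Choose lifts $x_i$ and a direction for each edge, and give the edge $(i,j)$ the *sign* $h(\bar x_ix_j)$. A plaquette is a *defect* if the product of its four signs is $-1$. This does not depend on the lifts, and it means that the loop of shortest geodesics through the four rotations is noncontractible. Two facts follow.

- **(F1)** A set of plaquettes contains an odd number of defects if and only if the product of the signs on its boundary is $-1$.
- **(F2)** The four angles $\theta_{ij}$ around a defect sum to at least $2\pi$.

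### B. Analysis on the Sphere

Let $\mathcal H_k$ be the real spherical harmonics of degree $k$ on $S^3$. We use two standard facts [15]. Averaging over spheres of radius $\phi$ acts on $\mathcal H_k$ as the scalar $\frac{\sin(k+1)\phi}{(k+1)\sin\phi}$. For odd $k$, the irreducible representation of dimension $k+1$ is quaternionic. Hence every subspace of $\mathcal H_k$ invariant under left translations has dimension divisible by $2(k+1)$.

We also use a special case of the Baernstein–Taylor inequality.

**Theorem 2.1 ([14]).** *Let $K:[-1,1]\to\mathbb R$ be bounded and nondecreasing, and let $f:S^3\to\{\pm1\}$ be Borel with mean zero. For independent uniform $q,q'$,*
$$\mathbb E\,f(q)f(q')K(\langle q,q'\rangle)\le\mathbb E\,h(q)h(q')K(\langle q,q'\rangle).$$

### C. Problem Statement

As in [1], agent $i$ has an unknown orientation $C_i\in\mathrm{SO}(3)$, and neighbors measure $C_{ji}=C_jC_i^T$. An *$r$-round estimator* gives each agent $i$ an output $\hat C_i\in\mathrm{SO}(3)$ that is a Borel function of
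$$(C_{ji})_{j\in B_r(i)}\quad\text{and a random seed independent of }C=(C_i)_{i\in\mathcal V}.$$
The function may depend on $i$, $r$ and $L$, and the seed may be shared. This includes every protocol with $r$ exchanges between neighbors.

Put $X_i=C_i^T\hat C_i$. Under the formation control law of [1], agent $i$ steers the displacement $p_j-p_i$ toward $X_i(p_j^*-p_i^*)$, while agent $j$ steers it toward $X_j(p_j^*-p_i^*)$. We therefore measure the misalignment by
$$J=\frac1{|\mathcal E|}\sum_{\{i,j\}\in\mathcal E}\theta_{ij}^2 .$$
Let $N_d$ be the number of defects of $(X_i)$.

**Problem 2.1.** *Determine $J^*=\inf\sup_C\mathbb EJ$ and $N_d^*=\inf\sup_C\mathbb EN_d$, where the infima are over $r$-round estimators.*

For these quantities, $o(1)$ refers to $r\to\infty$ and $L/r\to\infty$. The only property of an estimator needed for the lower bounds is the following.

- **(F3)** If $C_j$ is replaced by $C_jQ^T$ for all $j\in B_r(i)$, then $\hat C_i$ is unchanged and $X_i$ becomes $QX_i$.

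## III. Optimality of the Geodesic Rule

Let $f:S^3\to\{\pm1\}$ be odd and Borel, and let $T_f$ be the integral operator with kernel $f(\bar qq')$. Define
$$g_f(x)=\mathbb E_qf(q)f(qx),\qquad\Phi(f)=\operatorname{tr}(T_f^*T_f)^2=\mathbb E_x\,g_f(x)^2 .$$
The last equality holds because $T_f^*T_f$ has kernel $g_f(\bar qq')$.

Write $x=\exp(\phi\omega)$, where $\omega$ is a unit pure quaternion and $\phi\in[0,\pi]$ has density $\frac2\pi\sin^2\phi$. Then $g_h(x)=1-2\phi/\pi=\frac2\pi\arcsin x_0$, so
$$\Phi(h)=\frac2\pi\int_0^\pi\Big(1-\frac{2\phi}\pi\Big)^2\sin^2\phi\,d\phi=\frac13-\frac2{\pi^2}=1-2\beta .$$

We show that $h$ maximizes $\Phi$. A left translation of $f$ does not change $g_f$, so we may assume that $a:=\mathbb E[f(q)q]$ is real and nonnegative. Put
$$a_0=\mathbb E|q_0|=\frac4{3\pi},\qquad u=f-h,\qquad D=\mathbb E|u(q)q_0|=a_0-a .$$
The first lemma places every competitor near $h$.

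**Lemma 3.1.** *If $\Phi(f)\ge\Phi(h)$, then $a>0.4189$ and $D<0.0056$.*

*Proof.* Let $W_k$ be the squared norm of the component of $f$ in $\mathcal H_k$. Only odd $k$ occur, $\sum W_k=1$, and $W_1=4a^2$. The operator $T_f^*T_f$ commutes with left translations, preserves $\mathcal H_k$, and has trace $W_k$ there. Its eigenvalues on $\mathcal H_k$ are thus at most $W_k/(2(k+1))$. Therefore
$$4\Phi(f)\le\sum_k\frac{2W_k^2}{k+1}\le W_1^2+\frac{W_3^2}2+\frac{(1-W_1-W_3)^2}3.\tag{1}$$

The average of $g_f(\exp(\phi\omega))$ over $\omega$ is $\sum_kW_k\frac{\sin(k+1)\phi}{(k+1)\sin\phi}$. Its Fourier coefficient of $\cos\phi$ is $\sum_k2W_k/(k+1)$. The same function is an average of autocorrelations of the $\pm1$-valued functions $t\mapsto f(q\exp(t\omega))$. For each of them, the coefficient of $\cos\phi$ is at most $2(2/\pi)^2$. Hence
$$W_1+W_3/2\le8/\pi^2<0.8106.\tag{2}$$

Now $4\Phi(h)>0.5227$. The right side of (1) is at most $W_1^2+(1-W_1)^2/2$, which is below $0.5221$ on $[0,0.688]$. So $W_1>0.688$, and (2) gives $W_3\le0.8(1-W_1)$. Under this condition, the right side of (1) is at most $W_1^2+(1-W_1)^2/3$, which is below $0.5225$ on $[0,0.702]$. Thus $4a^2>0.702$. Since $a_0=0.42441\ldots$, the claim follows. ∎

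Near $h$, we estimate $e:=g_f-g_h$ one great circle at a time.

**Lemma 3.2.** *Let $F:\mathbb R\to\{\pm1\}$ be Borel with $F(t+\pi)=-F(t)$. Let $\alpha$ be the indicator of $\{F(t)\ne\operatorname{sign}\sin t\}$, and put $D_1=\frac2\pi\int_0^\pi\alpha(t)\sin t\,dt$. For $0<\phi<\pi$,*
$$e_1(\phi):=\frac1\pi\int_0^\pi F(t)F(t+\phi)\,dt-\Big(1-\frac{2\phi}\pi\Big)\quad\text{satisfies}\quad|e_1(\phi)|\le\frac{2D_1}{\sin\phi}.$$

*Proof.* Since $e_1(\pi-\phi)=-e_1(\phi)$, assume $\phi\le\pi/2$. Write $\alpha_\phi(t)=\alpha(t+\phi)$. The function $\alpha$ is $\pi$-periodic, and expanding $F=(1-2\alpha)\operatorname{sign}\sin t$ gives
$$\frac\pi4e_1=\int_0^{\pi-\phi}\alpha\alpha_\phi-\int_\phi^{\pi-\phi}\alpha-\int_{-\phi}^0\alpha\alpha_\phi .$$
We use $\sin\phi\le|\sin t|+|\sin(t+\phi)|$. For the upper bound,
$$\frac\pi4e_1\sin\phi\le\sin\phi\int_0^\phi\alpha\alpha_\phi\le\int_0^{2\phi}\alpha\sin t\le\frac\pi2D_1 .$$
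For the lower bound, $\sin t\ge\sin\phi$ on $[\phi,\pi-\phi]$, so
$$-\frac\pi4e_1\sin\phi\le\int_\phi^{\pi-\phi}\alpha\sin t+\int_{-\phi}^{\phi}\alpha|\sin t|=\frac\pi2D_1.\qquad∎$$

**Lemma 3.3.** *We have $\mathbb E\,e^2\le13.9\,D^{3/2}$.*

*Proof.* We first bound $\mathbb E|e|$. Write
$$e(x)=\mathbb E_q\,u(q)\big[h(qx)+h(q\bar x)\big]+\mathbb E_q\,u(q)u(qx).$$
The angle between $q$ and $\bar q$ is $2\arccos|q_0|$. For fixed $q$ and uniform $x$, the two signs in the bracket therefore agree with probability $\frac2\pi\arcsin|q_0|\le|q_0|$. So the first term has $L^1$ norm at most $2D$.

The second term has $L^1$ norm at most $4\mu^2$, where $\mu=\mathbb P(u\ne0)$. The density of $|q_0|$ is at most $4/\pi$, so $D\ge\pi\mu^2/4$. Hence
$$\mathbb E|e|\le(2+16/\pi)D\le7.1D.$$

Next fix $x=\exp(\phi\omega)$ and consider the circle $t\mapsto q\exp(t\omega)$ through a uniform $q$. After a shift of $t$, the real part along this circle is $\rho\sin t$. Here $\rho^2$ is a sum of two squared orthonormal coordinates of $q$, so it is uniform on $[0,1]$. Apply Lemma 3.2 on each circle. Then
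$$e(x)=\mathbb Ee_1,\qquad D=\mathbb E[\rho D_1],\qquad|e_1|\le b:=1+|1-2\phi/\pi| .$$
Put $\gamma=\mathbb E|e_1|/b$. Given $\gamma$, the quantity $\mathbb E[\rho|e_1|]$ is smallest when $|e_1|=b$ on $\{\rho^2\le\gamma\}$ and $e_1=0$ elsewhere. Thus
$$\tfrac23b\gamma^{3/2}\le\mathbb E[\rho|e_1|]\le\frac{2D}{\sin\phi},\qquad|e(x)|^3\le(b\gamma)^3\le\frac{9bD^2}{\sin^2\phi}.$$
Since $\int_0^\pi b\,d\phi=3\pi/2$, we get $\mathbb E|e|^3\le27D^2$. Finally, $\mathbb Ee^2\le(\mathbb E|e|\,\mathbb E|e|^3)^{1/2}\le13.9D^{3/2}$. ∎

**Theorem 3.1.** *Let $f_1,\dots,f_4:S^3\to\{\pm1\}$ be odd Borel functions, and let $q^1,\dots,q^4$ be independent and uniform, with $q^5=q^1$. Then*
$$\mathbb P\Big(\prod_{k=1}^4f_k(\bar q^kq^{k+1})=-1\Big)\ge\beta .$$
*Equality holds for the geodesic rule $f_1=\dots=f_4=h$.*

*Proof.* The expected product is $\operatorname{tr}(T_{f_1}T_{f_2}T_{f_3}T_{f_4})$. By Hölder's inequality for Schatten norms, it is at most $\prod_k\Phi(f_k)^{1/4}$. Equality holds when all $f_k=h$, because $T_h$ is symmetric. It remains to prove $\Phi(f)\le\Phi(h)$.

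Suppose $\Phi(f)>\Phi(h)$. We have
$$\mathbb E\,g_hg_f=\frac2\pi\mathbb E\,f(q)f(q')\arcsin\langle q,q'\rangle,\qquad\mathbb Ef(q)f(q')\langle q,q'\rangle=a^2 .$$
Theorem 2.1 with $K(t)=\arcsin t-t$ gives $\mathbb E\,g_he\le-\frac2\pi(a_0^2-a^2)$. By Lemmas 3.1 and 3.3,
$$\Phi(f)-\Phi(h)=2\mathbb E\,g_he+\mathbb Ee^2\le D\Big[-\frac4\pi(a_0+a)+13.9\sqrt D\Big]\le D(-1.07+1.05)\le0 .$$
This is a contradiction. ∎

## IV. Lower Bounds for Orientation Estimation

In this section the $C_i$ are independent and uniform. Lower bounds on expectations under this law also bound the worst case. Fix any $r$-round estimator and put $s=r+2$.

### A. Number of Defects

For $v\in\mathbb Z^2$, the *cell* $K_v$ consists of the plaquettes whose centers lie in $v+[0,2s)^2$ in diagonal coordinates. Each cell has $2s^2$ plaquettes, and each plaquette lies in $2s^2$ cells. A square subgrid with $\ell>2s$ vertices per side contains at least $(\ell-2s)^2$ cells. Call a cell *odd* if it contains an odd number of defects.

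**Lemma 4.1.** *Every cell contained in the grid is odd with probability at least $\beta$.*

*Proof.* Use diagonal coordinates with origin $v$. Cut the boundary of the cell at the vertices
$$v_1=(0,0),\quad v_2=(2s,0),\quad v_3=(2s-1,2s-1),\quad v_4=(0,2s).$$
This gives four lattice paths, each within distance one of a side of $[0,2s]^2$. Divide the agents into four quadrants according to whether $\xi<s$ and whether $\zeta<s$. Number the quadrants so that $v_k$ lies in quadrant $k$, with indices modulo four. Then $B_r(v_k)$ lies in quadrant $k$. Every ball $B_r(i)$ centered on the path from $v_k$ to $v_{k+1}$ lies in quadrants $k$ and $k+1$.

Draw independent uniform $q^1,\dots,q^4$, and replace $C_j$ by $C_jR(q^k)^T$ throughout quadrant $k$. This does not change the law of the orientations. Condition on the original orientations and the seed. Let $x^k$ be a lift of the original value of $X_{v_k}$. By (F3), $q^kx^k$ is a lift of its new value.

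With these endpoint lifts, take the product of the signs along the path from $v_k$ to $v_{k+1}$. It does not depend on the lifts at interior vertices. It is a function of $(q^k,q^{k+1})$ alone, and it is odd in each argument. By (F3), it is unchanged when both arguments are multiplied on the left by the same quaternion. It therefore equals $f_k(\bar q^kq^{k+1})$ for an odd Borel function $f_k$. Apply (F1) and Theorem 3.1. ∎

**Theorem 4.1.** *If $L>2r+4$, every $r$-round estimator satisfies*
$$\mathbb EN_d\ge\frac{\beta\,(L-2r-4)^2}{2(r+2)^2},\qquad\mathbb P\Big(\max_{\{i,j\}\in\mathcal E}\theta_{ij}\ge\frac\pi2\Big)\ge\beta .$$

*Proof.* The number of odd cells is at most $2s^2N_d$. Both claims follow from Lemma 4.1 and (F2). ∎

### B. Analysis of the Misalignment

Two nearby defects can be cheap, so counting defects is not enough. We use the ball construction [12], [13], whose short proof in our setting is included.

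**Lemma 4.2.** *Let $\Lambda$ be a square subgrid, viewed as a closed planar region, and let $S=\sum\theta_{ij}^2$ over its edges. For $0<\delta<1$ and $T>1$, there are finitely many disjoint closed discs of radius at least one, containing all defects of $\Lambda$, such that:*

1. *their radii sum to at most $2TS/\delta^2$;*
2. *the number $m$ of discs that lie in $\Lambda$ and contain an odd number of defects satisfies $2\pi m\ln T\le S/\cos^2\delta$.*

*Proof.* Call a plaquette *bad* if one of its edges has $\theta_{ij}>\delta$. There are at most $2S/\delta^2$ bad plaquettes, and every defect is bad by (F2).

On each other plaquette, choose lifts for which all four signs are positive, and let $y$ be their bilinear interpolant in $\mathbb R^4$. Then $|y|\ge\cos\delta$. Also, $\int|\nabla y|^2\le\frac18\sum\theta_{ij}^2$, where the sum is over the four edges. The maps $X=R(y/|y|)$ agree on shared edges and satisfy $|\nabla X|\le2|\nabla y|/\cos\delta$. Summing over these plaquettes gives
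$$\int|\nabla X|^2\le S/\cos^2\delta.\tag{3}$$

Consider a circle of radius $\varrho$ in $\Lambda$ that avoids the bad plaquettes and encloses an odd number of defects. Deform it to a lattice loop within the other plaquettes. By (F1), its image under $X$ is noncontractible. By the Cauchy–Schwarz inequality, the integral of $|\nabla X|^2$ along the circle is at least $2\pi/\varrho$.

Start with a unit disc centered at each bad plaquette. Whenever two discs meet, replace them by a disc that contains both and whose radius is the sum of their radii. Otherwise, dilate all discs about their centers according to $\dot\varrho=\varrho$. Stop at time $\ln T$. The sum of the radii has been multiplied by $T$, which proves the first claim.

The swept annuli have disjoint interiors. A final disc counted by $m$ contains, at each earlier time, a disc with an odd number of defects. The boundary of that disc sweeps out $\int|\nabla X|^2$ at rate at least $2\pi$. The second claim follows from (3). ∎

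**Theorem 4.2.** *Uniformly over all $r$-round estimators,*
$$\mathbb EJ\ge\Big(\frac{\pi\beta}2-o(1)\Big)\frac{\ln r}{r^2}.$$

*Proof.* Fix $0<\delta<1$ and an integer $M\ge3$. Let $\Lambda$ have $Ms$ vertices per side, and let $n_o$ be the number of odd cells in it. Lemma 4.1 gives $\mathbb En_o\ge\beta(M-2)^2s^2$.

Apply Lemma 4.2 with $T=s/\ln^2s$. An odd cell whose boundary meets no disc contains one of the $m$ discs. Each such disc lies in at most $2s^2$ cells.

A disc of radius $\varrho\ge1$ meets the boundaries of at most $c_Ms\varrho$ cells in $\Lambda$. Indeed, for $\varrho\le s$, the index $v$ of such a cell lies within distance $\varrho+2$ of a fixed curve of length at most $8s$. For $\varrho>s$, the total number of cells, at most $M^2s^2$, is already small enough. Hence
$$n_o\le2s^2m+\frac{2c_MsTS}{\delta^2}\le s^2S\Big(\frac1{\pi\cos^2\delta\,\ln T}+\frac{2c_M}{\delta^2\ln^2s}\Big).$$
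Taking expectations gives $\mathbb ES\ge(1-o(1))\pi\beta\cos^2\delta\,(M-2)^2\ln s$.

The grid contains $(1-o(1))L^2/(Ms)^2$ disjoint such squares and has fewer than $2L^2$ edges. Sum over the squares, and then let $M\to\infty$ and $\delta\to0$. ∎

**Corollary 4.1.** *The bound of Theorem 4.2 also holds on the nearest-neighbor graph on $\{1,\dots,L\}^d$ for every $d\ge3$.*

*Proof.* Fix a two-dimensional coordinate plane of this graph, and let $j'$ be the projection of $j$ onto it. The matrices $C_jC_{j'}^T$ are independent of the orientations in the plane, so they can be included in the seed. For $i$ in the plane and $j\in B_r(i)$, we have $j'\in B_r(i)$ and $C_{ji}=(C_jC_{j'}^T)C_{j'i}$. The outputs in the plane thus form an $r$-round estimator on a square grid. Average over all planes, noting that every edge lies in $d-1$ of them. ∎

## V. An Optimal Estimation Law

The proof of Lemma 4.1 suggests the design. Balls centered at leaders should almost tile the grid, and adjacent leaders should be joined by the geodesic rule.

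### A. Interpolation of Four Frames

Given $G_1,\dots,G_4\in\mathrm{SO}(3)$, place them at the corners of $[-1,1]^2$. Map the sides to the shortest constant-speed geodesics, which are unique for almost all choices. We need a Borel rule extending this boundary loop to a map $F$ with three properties:

- If the loop is contractible, $F$ is $c$-Lipschitz.
- Otherwise, $F$ is $c$-Lipschitz outside the disc $|y|<1/2$, and $F(y)=G_1R_z(\arg y)$ for $0<|y|\le1/2$.
- Replacing every $G_k$ by $QG_k$ replaces $F$ by $QF$.

It suffices to define the rule for $G_1=I$ and extend it by the third property. The boundary loops are uniformly Lipschitz, so they have a finite $1/2$-net in the uniform distance. For each loop in the net, fix one extension of the required form. It exists because $R_z$ generates $\pi_1(\mathrm{SO}(3))=\mathbb Z_2$. For any other loop, use a boundary collar to move it along pointwise geodesics to the first net loop within distance $1/2$. Then use the fixed extension, adjusted to fit inside the collar. The resulting Lipschitz constant is absolute.

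### B. Estimation Law and Its Analysis

Put $w=\lfloor r/\sqrt{\ln r}\rfloor$ and $\sigma=r-w-1$. Place *leaders* at the points with diagonal coordinates in $2\sigma\mathbb Z^2$. A leader outside the grid is simulated by the nearest agent and uses that agent's orientation.

Each leader $l$ draws an independent uniform rotation $Y_l$. Whatever the orientations are, the matrices $G_l=C_l^TY_l$ are independent and uniform. An agent $i$ within distance $r$ of $l$ learns $C_{li}^TY_l=C_iG_l$ by forwarding along shortest paths. For large $r$, each agent handles at most four such matrices.

On each square with four leaders as corners, written as $[0,2\sigma]^2$ in diagonal coordinates, define
$$\mathcal X(\xi,\zeta)=F\big(\kappa(\xi),\kappa(\zeta)\big),\qquad\kappa(t)=\max\{-1,\min\{1,(t-\sigma)/w\}\}.$$
Here $F$ interpolates the four matrices $G_l$. Adjacent squares agree on their common side. Agent $i$ outputs
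$$\hat C_i=C_i\,\mathcal X\big(i+(\tfrac12,\tfrac12)\big),\tag{4}$$
where the shift is in the original coordinates.

The value of $\mathcal X$ at a point involves only leaders within distance $\sigma+w$, and the shift adds one. By equivariance, agent $i$ can compute (4) from the matrices $C_iG_l$ it has received. Thus (4) is an $r$-round estimator.

**Theorem 5.1.** *For all large $r$ and all orientations, the estimator (4) has $\theta_{ij}\le\pi/2$ on every edge almost surely. Moreover, uniformly in the orientations,*
$$\mathbb EN_d\le(\beta+o(1))\frac{L^2}{2r^2},\qquad\mathbb EJ\le\Big(\frac{\pi\beta}2+o(1)\Big)\frac{\ln r}{r^2}.$$

*Proof.* By the equality case of Theorem 3.1, each square has a noncontractible boundary loop with probability $\beta$. Such a square has a central *core*, a disc of radius proportional to $w$. In the core, $\mathcal X$ turns about a fixed axis with the polar angle. Outside the concentric discs of half that radius, $\mathcal X$ is $(c/w)$-Lipschitz.

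The shift in (4) puts the center of each core at the center of a plaquette. That plaquette has four angles of $\pi/2$ and is a defect. Every other edge has a smaller angle. Every other plaquette has angle sum below $2\pi$ and so is not a defect. Hence there is exactly one defect per core.

The field $\mathcal X$ is constant away from two strips of width $O(w)$ in each square. The edges not contained in a core therefore contribute $O(\sigma w\cdot w^{-2})=O(\sigma/w)$ per square to $\sum\theta_{ij}^2$.

In a core, a horizontal and a vertical edge at a vertex at distance $\varrho$ from the center together contribute $\varrho^{-2}+O(\varrho^{-3})$. The core contributes $2\pi\ln w+O(1)$ in all. The expected total per square is at most
$$2\pi\beta\ln w+O(\sigma/w)=(2\pi\beta+o(1))\ln r .$$
The grid meets $(1+o(1))L^2/(2r^2)$ squares and has $(2+o(1))L^2$ edges. The bounds follow. ∎

Combining Theorems 4.1, 4.2 and 5.1 solves Problem 2.1.

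**Corollary 5.1.** *On the $L\times L$ grid, as $r\to\infty$ and $L/r\to\infty$,*
$$J^*=\Big(\frac\pi6+\frac1{2\pi}+o(1)\Big)\frac{\ln r}{r^2},\qquad\frac{N_d^*}{L^2}=\Big(\frac13+\frac1{\pi^2}+o(1)\Big)\frac1{2r^2}.$$
*For large $r$ and $L>2r+4$, the smallest angle that can be guaranteed almost surely on all edges is exactly $\pi/2$.*

## VI. Comparison with the Gram–Schmidt Estimator

We work on the infinite grid $\mathbb Z^2$ to avoid boundary terms. With unit weights, the estimator of [1] is
$$\dot z_{i,k}=\sum_{j\in\mathcal N_i}(C_{ji}^Tz_{j,k}-z_{i,k}),\qquad k=1,2,\tag{5}$$
where $\mathcal N_i$ is the set of neighbors of $i$. The output $\hat C_i$ is the positively oriented Gram–Schmidt frame of $(z_{i,1},z_{i,2})$. We take independent standard Gaussian initial vectors.

More generally, a *translation-invariant filter* with real weights $\nu$, not all zero, replaces (5) by
$$z_{i,k}=\sum_j\nu(j-i)\,C_{ji}^Tz_{j,k}(0).$$
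It has *radius $r$* if $\nu$ is supported in $B_r(0)$. Scaling does not affect the frame, so we normalize $\sum\nu^2=1$. Then $X_i$ is the frame of the standard Gaussian pair $(C_i^Tz_{i,1},C_i^Tz_{i,2})$. Across an edge in direction $\mathbf e$, these pairs have coordinatewise correlation $1-\epsilon/2$, where $\epsilon=\|\nu-\nu(\cdot+\mathbf e)\|^2$. Let $\Psi(\epsilon)$ be the resulting value of $\mathbb E\theta_{ij}^2$.

**Lemma 6.1.** *As $\epsilon\to0$, $\Psi(\epsilon)\sim\epsilon\ln(1/\epsilon)$.*

*Proof.* Use coordinates in the first frame, so that the first pair is $(A\mathbf e_1,\ y\mathbf e_1+\rho\mathbf e_2)$. Here $A\sim\chi_3$, $y\sim N(0,1)$ and $\rho\sim\chi_2$ are independent, and $\mathbb EA^{-2}=1$. Up to a positive factor, the second pair is the first plus $\tau(w_1,w_2)$, where $w_1,w_2$ are independent standard Gaussian vectors and $\tau^2\sim\epsilon$.

Let $Q$ be the smallest rotation taking $\mathbf e_1$ to the direction of $A\mathbf e_1+\tau w_1$. Its angle satisfies $\psi\le\pi\tau|w_1|/A$, so $\mathbb E\psi^2=O(\tau^2)$. We may discard the event $\psi>1/2$, which has probability $O(\tau^2)$.

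Let $P$ project onto the $(\mathbf e_2,\mathbf e_3)$ plane, identified with $\mathbb C$. Put
$$k=PQ^T\mathbf e_2,\qquad\eta=k^{-1}PQ^T(y\mathbf e_1+\tau w_2).$$
The second frame is $Q$ times the rotation about $\mathbf e_1$ by $\arg(k(\rho+\eta))$. Since $|k-1|\le\psi$, we have $\theta_{ij}=|\arg(\rho+\eta)|+O(\psi)$.

The variable $\rho$ is independent of $\eta$ and has density $\rho\exp(-\rho^2/2)$. The event $\rho\le2|\eta|$ has conditional probability $O(|\eta|^2)$. On its complement, $\arg(\rho+\eta)=\operatorname{Im}\eta/\rho+O(|\eta|^2/\rho^2)$. Integrating gives
$$\mathbb E_\rho\arg^2(\rho+\eta)=(\operatorname{Im}\eta)^2\ln^+(1/|\eta|)+O(|\eta|^2).$$

We have $|\eta|/\tau\le Z:=2(\pi|y||w_1|/A+|w_2|)$, and $Z$ is square integrable. Also $\eta/\tau\to P(w_2-yw_1/A)$, whose imaginary part has second moment $2$. After division by $\tau^2\ln(1/\tau)$, the first term above is at most $Z^2+1$ for small $\tau$. Dominated convergence gives $\mathbb E\arg^2(\rho+\eta)\sim2\tau^2\ln(1/\tau)$. The $O(\psi)$ term is of lower order in $L^2$. ∎

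**Theorem 6.1.** *On $\mathbb Z^2$ with independent standard Gaussian initial vectors, the following hold.*

1. *Under (5), $\mathbb E\theta_{ij}^2\sim\ln t/(4t)$ on every edge as $t\to\infty$. After $r$ Euler steps of fixed size $\Delta\in(0,1/4)$, the same holds with $t=\Delta r$.*
2. *Over translation-invariant filters of radius $r$, the minimum of $\mathbb E\theta_{ij}^2$, averaged over the two edge directions, is $(\pi^2+o(1))\ln r/r^2$.*

*Proof.* For (5), the filter has Fourier transform proportional to $\exp(-t\lambda(k))$, where $\lambda(k)=4-2\cos k_1-2\cos k_2$. Laplace's method on $[-\pi,\pi]^2$ gives
$$\epsilon=\frac{\int(2-2\cos k_1)\exp(-2t\lambda)\,dk}{\int\exp(-2t\lambda)\,dk}\sim\frac1{4t}.$$
The same calculation applies to $(1-\Delta\lambda)^r$. Lemma 6.1 proves the first claim.

For the second, let $\epsilon_1,\epsilon_2$ correspond to the two edge directions. Their sum is the Dirichlet energy of $\nu$. The function
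$$\cos\frac{\pi\xi}{2(r+1)}\,\cos\frac{\pi\zeta}{2(r+1)}$$
is a positive Dirichlet eigenfunction on $B_r(0)$, so it belongs to the lowest eigenvalue. Hence
$$\epsilon_1+\epsilon_2\ge4\sin^2\frac\pi{2(r+1)}\sim\frac{\pi^2}{r^2}.$$
This eigenfunction attains equality with $\epsilon_1=\epsilon_2$, which gives the upper bound.

If both $\epsilon_1,\epsilon_2\le r^{-2}\ln^2r$, Lemma 6.1 gives the matching lower bound. Otherwise, note that $\Psi$ is continuous and positive on $(0,4]$. With Lemma 6.1 this gives $\Psi(\epsilon)\ge c\epsilon$, so the error is at least of the larger order $r^{-2}\ln^2r$. ∎

## VII. Conclusion

We determined the asymptotically optimal local accuracy of orientation estimation on large square grids. The sampled estimator of [1] has mean-square misalignment of order $\ln r/r$. The best translation-invariant filter improves this to $\pi^2\ln r/r^2$. Geodesic interpolation between leaders gains a further factor
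$$\frac{\pi^2}{\pi/6+1/(2\pi)}=14.45\ldots,$$
and no $r$-round estimator can improve the leading constant further.

The optimal estimator uses the grid coordinates and the number of rounds, while the lower bounds also cover agents that lack this knowledge. The exact constants for anonymous agents and for cubic lattices are not determined here.
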